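# The Range of a Monotone Vector Field and the Solvability of Inclusion Problems in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove analogues of the range theorems of Minty, Rockafellar and Brézis–Haraux for monotone vector fields with everywhere defined resolvents on finite dimensional Hadamard manifolds. The right-hand sides of the inclusions are negative gradients of scaled Busemann functions. On finite products of symmetric spaces and visibility manifolds, the infimal residual of an inclusion equals the uniform distance from its right-hand side to the solvable right-hand sides. This fails on a negatively curved surface. With approximate solvability in place of solvability, the identity holds for all fields, with the distance attained, exactly when segments of the Tits boundary extend to length $\pi$. On a symmetric space, the part of the range in any Weyl chamber whose interior it meets is the range of a Euclidean maximal monotone operator, and so is nearly convex. It follows that on a symmetric space, for almost every solvable right-hand side in each chamber, the solution is unique and the forward-backward iteration converges linearly.

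*2020 Mathematics Subject Classification.* 47H05, 47H09, 53C23, 53C35.

*Key words and phrases.* Hadamard manifolds, Inclusion problems, Near convexity, Tits boundary.

## 1. Introduction

In 1961, Minty [15] proved that for a maximal monotone operator $H$ on $\mathbb R^n$, the set of vectors $p$ for which

$$p\in H(x) \tag{1.1}$$

has a solution is *nearly convex*: its closure is convex, and it contains the relative interior of that closure. Rockafellar [17] treated infinite dimensional spaces, and Brézis and Haraux [3] determined the range of a sum. Monotone inclusions and their algorithms were later carried over to Hadamard manifolds [1, 12, 13]. There the values of $H$ lie in different tangent spaces, so even the meaning of (1.1) has to be decided.

In 2024, Patel and Shukla [16] studied the problem of finding

$$x\in\bigcap_{i=1}^m EP(F_i)\cap(G+H)^{-1}(0)\cap\bigcap_{i=1}^m F(S_i) \tag{1.2}$$

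in a Hadamard manifold. Here $EP(F_i)$ are solution sets of equilibrium problems, $F(S_i)$ are fixed point sets of nonexpansive mappings, and

$$d\big(\exp_x(-\nu G(x)),\exp_y(-\nu G(y))\big)\le(1-\rho)\,d(x,y),\qquad \nu>0, \tag{1.3}$$

with $0\le\rho\le1$.

Condition (1.3) suggests the meaning of (1.1). Suppose that it holds for every $\nu>0$ on a set with at least two points. Letting $\nu\to0$ gives $\rho=0$. Letting $\nu\to\infty$ shows that the rays with initial velocities $-G(x)$ all belong to one asymptote class $p$. Thus $G=-V_p$, where $V_p$ is the velocity field of that class. Conversely, each $-V_p$ satisfies (1.3) with $\rho=0$, since the distance between asymptotic rays is convex and bounded. The inclusion in (1.2) is therefore

$$V_p(x)\in H(x), \tag{1.4}$$

which is (1.1) in the flat case. Two questions arise. For which $p$ is (1.4) solvable? And can the uniqueness and linear convergence that the argument of [16] obtains from $\rho>0$ be recovered when $\rho=0$?

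The closest earlier work concerns gradients of convex functions. Kapovich, Leeb and Millson [11] studied their slopes at infinity. Hirai [9] introduced the range considered here for gradients, described approximate solvability by inequalities at infinity, and studied the closure of the range and convexity in Weyl chambers on symmetric spaces. Related duality results are in [2, 10], and a chamberwise convexity theorem for moment maps is in [8]. Gaubert and Vigeral [7] expressed the minimal displacement of a nonexpansive mapping through horofunctions. Our starting point, Theorem 3.1, extends such formulas to sums of monotone fields using the condition of [3].

Let $R(H)$ be the set of $p$ for which (1.4) is solvable, where $H$ is monotone with everywhere defined resolvents. Our main results are as follows.

1. On finite products of symmetric spaces and visibility manifolds,
$$\inf_{x,\ v\in H(x)}|v-V_p(x)|=\inf_{q\in R(H)}\ \sup_x|V_q(x)-V_p(x)| \tag{1.5}$$
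(Theorem 3.3). This yields a Brézis–Haraux theorem on these manifolds. Theorem 3.2 characterizes the Hadamard manifolds on which the version for approximate solvability holds with the distance attained.
2. On a symmetric space, $H$ induces a Euclidean maximal monotone operator with range $R(H)\cap\sigma$, for every Weyl chamber $\sigma$ whose interior meets $R(H)$ (Theorem 3.5).
3. On a symmetric space, the second question has a positive answer for almost every solvable $p$ in each chamber (Theorem 3.6).

To our knowledge, these three results are new even for gradients. Formula (1.5) is trivial in flat space, where one takes $q=v$. In hyperbolic space this choice fails: unless $v$ and $V_p(x)$ have the same direction, the class of $v$ is at uniform distance $|v|+|V_p(x)|$ from $p$, however small the residual is.

## 2. Preliminaries

Let $\Sigma$ be a Hadamard manifold of finite positive dimension with base point $o$, and write $\log_x=\exp_x^{-1}$. Triangle comparison gives $|\log_xy-\log_xz|\le d(y,z)$, that is,

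$$2\langle\log_xy,\log_xz\rangle\ge d(x,y)^2+d(x,z)^2-d(y,z)^2. \tag{2.1}$$

Adding two such inequalities, we obtain

$$\langle\log_xz,\log_xy\rangle+\langle\log_yz,\log_yx\rangle\ge d(x,y)^2. \tag{2.2}$$

**Definition 2.1.** A set-valued vector field $H$ is *monotone* if $\langle u,\log_xy\rangle+\langle v,\log_yx\rangle\le0$ whenever $u\in H(x)$ and $v\in H(y)$. It is *m-monotone* if, in addition, for all $y\in\Sigma$ and $\nu>0$ there is $z$ with $\log_zy\in\nu H(z)$.

The point $z=J^H_\nu y$ is then unique, and the resolvent $J_\nu^H$ is nonexpansive. Maximal monotone fields with domain $\Sigma$ and subdifferentials of proper lower semicontinuous convex functions are m-monotone [12, 13]. By (2.2) and monotonicity,

$$d(x,z)^2\le\langle\log_xy-\nu v,\log_xz\rangle\qquad\text{for } v\in H(x),\ z=J_\nu^Hy. \tag{2.3}$$

The *cone at infinity* $\mathcal K$ is the set of geodesic rays of constant speed, possibly zero, modulo bounded distance. For $p\in\mathcal K$, let $|p|$ be its speed and $V_p(x)$ the initial velocity of its representative starting at $x$. Put $\partial\Sigma=\{\xi\in\mathcal K:|\xi|=1\}$ and $\gamma_\xi(t)=\exp_o tV_\xi(o)$. Define

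$$[p,q]=\inf_x\langle V_p(x),V_q(x)\rangle,\qquad d_\infty(p,q)=\sup_x|V_p(x)-V_q(x)|.$$

Then $d_\infty(p,q)^2=|p|^2+|q|^2-2[p,q]$, and $\angle(\xi,\zeta)=\arccos[\xi,\zeta]$ is the Tits angle on $\partial\Sigma$.

**Proposition 2.2** ([4, Chapters II.8–II.9], [6]).

1. *The bijections $p\mapsto V_p(x)$ onto $T_x\Sigma$ all induce the same topology on $\mathcal K$, the cone topology. In it, $V_p(x)$ is jointly continuous. If $d(o,x_k)\to\infty$, then there are a subsequence and $\xi\in\partial\Sigma$ such that $\log_yx_k/d(o,x_k)\to V_\xi(y)$ for all $y$.*
2. *The Busemann function $b_\xi(x)=\lim_{t\to\infty}(d(x,\gamma_\xi(t))-t)$ is convex and $C^1$. With $b_{c\xi}=cb_\xi$ for $c\ge 0$, we have $\operatorname{grad}b_p=-V_p$ and $b_p(\gamma_\xi(t))/t\to-[p,\xi]$.*
3. *Points of $(\partial\Sigma,\angle)$ at distance less than $\pi$ are joined by a segment. The cone over a segment is a Euclidean sector, and the cone over two points at distance $\pi$ is a line. On these sets $[\cdot,\cdot]$ is the Euclidean inner product.*

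Closures and interiors in $\mathcal K$ always refer to $d_\infty$. Compactness refers to the cone topology.

If $b_\xi(x)\le-s\le0$, convexity of $b_\xi$ gives $\langle\log_{\gamma_\xi(s)}o,\log_{\gamma_\xi(s)}x\rangle\le0$. Hence (2.1) implies

$$d(x,\gamma_\xi(s))^2\le d(o,x)^2-s^2. \tag{2.4}$$

**Definition 2.3.** The *range* of $H$ is
$$R(H)=\{p\in\mathcal K:V_p(x)\in H(x)\text{ for some }x\}.$$
Its *residual function* and *recession function* are

$$\delta_H(p)=\inf_{x,\ v\in H(x)}|v-V_p(x)|,\qquad H^\infty(\xi)=\sup_{x,\ v\in H(x)}\langle v,V_\xi(x)\rangle .$$

Its *approximate range* is $B(H)=\{p:\delta_H(p)=0\}$.

The function $\delta_H$ is 1-Lipschitz for $d_\infty$, so $B(H)$ is closed. The function $H^\infty:\partial\Sigma\to(-\infty,\infty]$ is lower semicontinuous in the cone topology.

**Definition 2.4.** A vector field $G$ is *regular* if it is monotone and upper semicontinuous, with nonempty compact convex values on all of $\Sigma$. A regular field is *rectangular* if, for all $y,z\in\Sigma$ and $w\in G(z)$,

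$$\sup_{x,\ u\in G(x)}\big(\langle u,\log_xy\rangle+\langle w,\log_zx\rangle\big)<\infty. \tag{2.5}$$

In flat space, (2.5) is the condition of Brézis and Haraux [3].

**Lemma 2.5.**

1. *If $G$ is regular and $G\subset\partial g$ for a convex function $g:\Sigma\to\mathbb R$, then $G$ is rectangular. If also $g-b_q$ is bounded below, then $G^\infty(\xi)\ge-[q,\xi]$ for all $\xi\in\partial\Sigma$.*
2. *If $G$ is single-valued on $\Sigma$ and $\Phi(x)=\exp_x(-\nu G(x))$ is nonexpansive for one $\nu>0$, then $G$ is rectangular, and $b_\xi(\Phi z)\le b_\xi(z)+\nu G^\infty(\xi)$ for all $z$ and $\xi$.*

*Proof.* (1) The expression in (2.5) is at most $g(y)-g(z)$. For $u\in G(\gamma_\xi(t))$ we have $t\langle u,\dot\gamma_\xi(t)\rangle\ge g(\gamma_\xi(t))-g(o)$. Divide by $t$ and apply Proposition 2.2(2).

(2) The field $G$ is continuous, and $|\log_x\Phi z-\log_x\Phi x|\le d(x,z)$. By (2.1),

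$$\begin{aligned}\nu\langle G(x),\log_xy\rangle&\le d(x,z)d(x,y)-\langle\log_x\Phi z,\log_xy\rangle\\&\le\tfrac12\big(d(x,z)^2-d(x,\Phi z)^2+d(y,\Phi z)^2\big),\end{aligned} \tag{2.6}$$

and

$$\nu\langle G(z),\log_zx\rangle\le\tfrac12\big(d(x,\Phi z)^2-d(x,z)^2-d(z,\Phi z)^2\big).$$

The sum of these bounds is independent of $x$ and vanishes for $y=z$. So $G$ is monotone and rectangular. For the last assertion, put $y=o$ and $x=\gamma_\xi(t)$ in (2.6), divide by $t$ and let $t\to\infty$. □

**Lemma 2.6.** *If $H$ is m-monotone and $G$ is regular, then $H+G$ is m-monotone. In particular, $G$ is m-monotone.*

*Proof.* Fix $y\in\Sigma$, $\nu>0$, $v_0\in H(x_0)$ and $w_0\in G(x_0)$. Let $C$ be the closed ball about $x_0$ of radius $s>d(x_0,y)+\nu|v_0|+\nu|w_0|$, and let $P$ be the radial retraction onto $C$. Identify $C$ with a Euclidean ball by $\log_{x_0}$, and trivialize $T\Sigma$ by a continuous orthonormal frame. Choose a closed ball $W$ containing $G(x)$ for all $x\in C$. For $(x,w)\in C\times W$, put

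$$y'=\exp_x(\log_xy-\nu w),\qquad z=J_\nu^Hy'.$$

By Kakutani's theorem, $(x,w)\mapsto\{Pz\}\times G(x)$ has a fixed point $(x,w)$.

Suppose that $z\notin C$. Then $x=c(s)$ and $z=c(s')$ with $s'>s$, where $c$ is a unit speed geodesic from $x_0$. By (2.2), the function $t\mapsto\langle\log_{c(t)}a,\dot c(t)\rangle+t$ is nonincreasing for every $a\in\Sigma$. Together with monotonicity of $H$ and $G$, this gives

$$-\nu|v_0|\le\langle\log_zy',\dot c(s')\rangle\le\langle\log_xy-\nu w,\dot c(s)\rangle\le d(x_0,y)-s+\nu|w_0|,$$

contrary to the choice of $s$. Hence $z=x$, which means $\log_xy\in\nu(H+G)(x)$. □

We shall use the following facts about symmetric spaces. A Euclidean factor is allowed, and is included in every chamber.

**Proposition 2.7** ([6, 11]). *Let $\Sigma$ be a symmetric Hadamard manifold of rank $r$. Then $\mathcal K$ is a union of closed Weyl chambers with the following properties.*

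1. *Each chamber $\sigma$ is a closed convex cone in $\mathbb R^r$ with nonempty interior $\sigma^\circ$, and $\sigma^\circ$ meets no other chamber. For every $x$, the map $\lambda\mapsto V_\lambda(x)$ on $\sigma$ extends to a linear isometry onto the tangent space of a maximal flat through $x$. We have $b_\lambda=-\langle\lambda,\Pi\rangle$ for a smooth 1-Lipschitz map $\Pi:\Sigma\to\mathbb R^r$ whose differential inverts this isometry on that tangent space.*
2. *Any two chambers lie in an apartment, that is, in the cone at infinity of a maximal flat. An apartment is a Euclidean space with inner product $[\cdot,\cdot]$, divided into chambers by finitely many root hyperplanes.*
3. *For $\lambda\in\sigma^\circ$, the Hessian $Q$ of $b_\lambda$ at $x$ is positive semidefinite, and its kernel is the tangent space in (1). In a parallel frame along $t\mapsto\exp_xtV_\lambda(x)$, the Jacobi equation is $Y''=Q^2Y$.*

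A *visibility manifold* is a Hadamard manifold in which any two distinct points at infinity are joined by a geodesic. This holds whenever the sectional curvature is bounded above by a negative constant [6].

**Definition 2.8.** We call $\Sigma$ *standard* if it is a finite Riemannian product of symmetric Hadamard manifolds and visibility manifolds.

**Lemma 2.9.** *Let $\Sigma$ be standard and $p\in\mathcal K$. Every $d_\infty$-neighbourhood of $p$ contains a compact set $U\ni p$ such that*

1. *$\{V_q(x):q\in U\}$ is convex for every $x\in\Sigma$;*
2. *for every nonzero $\zeta\in\mathcal K$, some $q\in U$ satisfies $[q,\zeta]<[p,\zeta]$.*

*Proof.* On a product, $\mathcal K$ is the product of the cones of the factors, and both $[\cdot,\cdot]$ and $d_\infty^2$ add. It therefore suffices to treat one factor. We take $U=\{q:d_\infty(p,q)\le\varepsilon\}$ with small $\varepsilon$. This set is compact, since it is bounded and $d_\infty(p,\cdot)$ is a supremum of functions continuous in the cone topology.

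If $p=0$, both properties are clear. If $\Sigma$ is a visibility manifold and $p=c\xi$ with $|\xi|=1$ and $c>\varepsilon$, then $U=\{t\xi:|t-c|\le\varepsilon\}$. Both properties follow, because $[t\xi,\zeta]=\pm t|\zeta|$.

Let $\Sigma$ be symmetric. Choose $\varepsilon$ smaller than the distance from $p$ to each root hyperplane not containing it, in an apartment through $p$. These distances do not depend on the apartment. By Proposition 2.7(2), every $q\in U$ shares a chamber with $p$. So $V_q(x)$ belongs to the set $Z_x$ of vectors tangent to a common flat with $V_p(x)$. This set is a linear subspace, the centralizer of $V_p(x)$.

Conversely, if $V_q(x)\in Z_x$, then $d_\infty(p,q)=|V_q(x)-V_p(x)|$. Hence the set in (1) is a ball in $Z_x$. For (2), take $q=p-\varepsilon\zeta/|\zeta|$ in an apartment containing $p$ and $\zeta$. □

**Theorem 2.10** ([14, 15]; see [19, Chapter 12]). *Let $M$ be a monotone operator on $\mathbb R^r$ with $I+M$ surjective. Then $M$ is maximal monotone and its range is nearly convex. For almost every interior point $\lambda$ of its range, there are $a^*\in\mathbb R^r$ and $L,\varepsilon>0$ such that*

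$$|a-a^*|\le L|\mu-\lambda|\qquad\text{whenever }\mu\in M(a),\ |\mu-\lambda|\le\varepsilon. \tag{2.7}$$

## 3. Main Results

Throughout this section:

- (i) $\Sigma$ is a finite dimensional Hadamard manifold;
- (ii) $H$ is an m-monotone vector field;
- (iii) $G_1,\dots,G_m$ are rectangular vector fields.

**Theorem 3.1.** *Put $A=H+\sum_iG_i$ and $h=H^\infty+\sum_iG_i^\infty$. Then*

$$\inf_{x,\ v\in A(x)}|v|=\max\Big\{0,\,-\min_{\xi\in\partial\Sigma}h(\xi)\Big\}.$$

*If $h>0$ on $\partial\Sigma$, then $A$ has a zero.*

*Proof.* Denote the left side by $\delta$. For $v\in A(x)$ we have $-|v|\le\langle v,V_\xi(x)\rangle\le h(\xi)$. Thus $h\ge-\delta$.

By Lemma 2.6 we may define

$$x_k=J_k^Ao,\qquad r_k=d(o,x_k),\qquad a_k=k^{-1}\log_{x_k}o\in A(x_k).$$

Then $|a_k|=r_k/k\ge\delta$. By (2.3), $r_k\le2d(o,x)+k|v|$ whenever $v\in A(x)$. Therefore

$$|a_k|=r_k/k\to\delta. \tag{3.1}$$

Suppose that a subsequence of $(x_k)$ converges to $x$. Since $x_k=J_1^A(\exp_{x_k}a_k)$ and $a_k\to0$ along it, we get $x=J_1^Ax$. So $x$ is a zero, $\delta=0$, and both assertions hold.

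Otherwise $r_k\to\infty$. Choose a subsequence and $\xi$ as in Proposition 2.2(1). Fix $w\in H(y)$ and $w_i\in G_i(z_i)$. Decompose $a_k$ into its summands, apply monotonicity to $H$ and (2.5) to each $G_i$, and add. This gives

$$\langle w,\log_yx_k\rangle+\sum_i\langle w_i,\log_{z_i}x_k\rangle+\langle a_k,\log_{x_k}y\rangle\le C$$

with $C$ independent of $k$. The last term on the left is at least $r_k(r_k-d(o,y))/k$. Dividing by $r_k$ and passing to the limit, we obtain

$$\langle w,V_\xi(y)\rangle+\sum_i\langle w_i,V_\xi(z_i)\rangle\le-\delta.$$

Taking the suprema separately gives $h(\xi)\le-\delta$. Hence $\min h=-\delta\le0$. This proves the formula and shows that this case cannot occur when $h>0$. □

We now turn to the range.

**Theorem 3.2.** *For every $p\in\mathcal K$,*

$$\delta_H(p)=\max\Big\{0,\ \max_{\xi\in\partial\Sigma}\big([p,\xi]-H^\infty(\xi)\big)\Big\}, \tag{3.2}$$

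*and $\operatorname{int}B(H)\subset R(H)\subset B(H)$. Moreover, the following properties of $\Sigma$ are equivalent.*

- (a) *Segments of the Tits boundary extend to length $\pi$: for all $\xi,\zeta\in\partial\Sigma$ there is $\bar\xi\in\partial\Sigma$ with $\angle(\xi,\zeta)+\angle(\zeta,\bar\xi)=\angle(\xi,\bar\xi)=\pi$.*
- (b) *For all $p,\zeta\in\mathcal K$ there is $q\in\mathcal K$ with $d_\infty(p,q)=|\zeta|$ and $[q,\zeta]=[p,\zeta]-|\zeta|^2$.*
- (c) *For every m-monotone $H$ and every $p\in\mathcal K$, the minimum of $d_\infty(p,\cdot)$ on $B(H)$ exists and equals $\delta_H(p)$.*

*Proof.* The field $-V_p=\operatorname{grad}b_p$ is rectangular, with recession function $-[p,\cdot]$. So (3.2) follows from Theorem 3.1.

Clearly $R(H)\subset B(H)$. Let $p\in\operatorname{int}B(H)$ and $\xi\in\partial\Sigma$. Form $q=p+\varepsilon\xi$ in a sector or line containing $p$ and $\xi$. For small $\varepsilon>0$ we have $q\in B(H)$, so $H^\infty(\xi)\ge[q,\xi]>[p,\xi]$. By Theorem 3.1, $H-V_p$ has a zero.

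(a)⇒(b). Write $\zeta=t\xi$ with $|\xi|=1$. By (a) and Proposition 2.2(3), $p$ lies on a line $\mathbb R_+\xi\cup\mathbb R_+\bar\xi$ or in a Euclidean half-plane bounded by such a line. Take $q=p-t\xi$ there.

(b)⇒(c). Put $\delta=\delta_H(p)$. Since $\delta_H$ is 1-Lipschitz, it suffices to find a point of $B(H)$ at distance $\delta$ from $p$. We may assume $\delta>0$. By (3.2), some $\xi\in\partial\Sigma$ satisfies $H^\infty(\xi)=[p,\xi]-\delta$. Apply (b) with $\zeta=\delta\xi$ to obtain $q$ such that

$$d_\infty(p,q)=\delta,\qquad[q,\xi]=[p,\xi]-\delta.$$

We show that $q\in B(H)$.

Take $x_k$ and $a_k$ as in the proof of Theorem 3.1, for $A=H-V_p$. All fields below are evaluated at $x_k$. We have $\langle a_k,V_\xi\rangle\le-\delta$ and $|a_k|\to\delta$, so

$$|a_k+\delta V_\xi|\to0. \tag{3.3}$$

Convexity of $b_\xi$ gives $b_\xi(x_k)\le k\langle V_\xi,a_k\rangle\le-k\delta$. By (2.4) and (3.1), $d(x_k,\gamma_\xi(k\delta))/k\to0$. Since $b_q$ is convex and Lipschitz,

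$$\langle V_q,a_k\rangle\ge b_q(x_k)/k\to-\delta[q,\xi].$$

With (3.3), this yields $\limsup\langle V_q,V_\xi\rangle\le[q,\xi]$. As $\langle V_p,V_\xi\rangle\ge[p,\xi]$, we get

$$\limsup\,\langle V_q-V_p,V_\xi\rangle\le-\delta.$$

But $|V_q-V_p|\le\delta$, so $|V_q-V_p+\delta V_\xi|\to0$. By (3.3), $|a_k+V_p-V_q|\to0$. Since $a_k+V_p\in H(x_k)$, we conclude that $q\in B(H)$.

(c)⇒(a). For $H=-V_\xi$ we have $\delta_H(q)^2=1+|q|^2+2[q,\xi]$. So $B(H)$ consists of the points of $\partial\Sigma$ at angle $\pi$ from $\xi$. By (c) with $p=\zeta$, one such point $\bar\xi$ satisfies $2-2[\zeta,\bar\xi]=2+2[\zeta,\xi]$. This means $\angle(\zeta,\bar\xi)=\pi-\angle(\xi,\zeta)$. □

**Theorem 3.3.** *Let $\Sigma$ be standard. Then $\overline{R(H)}=B(H)$, and for all $p\in\mathcal K$ and $\xi\in\partial\Sigma$,*

$$\delta_H(p)=\inf_{q\in R(H)}d_\infty(p,q),\qquad H^\infty(\xi)=\sup_{q\in R(H)}[q,\xi].$$

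*Proof.* Let $p\in B(H)$ and take $U$ from Lemma 2.9. Define

$$g=\max_{q\in U}b_q,\qquad G(x)=\operatorname{conv}\{-V_q(x):q\in U,\ b_q(x)=g(x)\}.$$

Then $g$ is convex and $G\subset\partial g$. The field $G$ is regular, because $U$ is compact and $V_q(x)$ and $b_q(x)$ are jointly continuous. By Lemma 2.5(1), Lemma 2.9(2) and (3.2),

$$H^\infty(\xi)+G^\infty(\xi)>H^\infty(\xi)-[p,\xi]\ge0$$

whenever $H^\infty(\xi)$ is finite. Hence $H^\infty+G^\infty>0$, and $H+G$ has a zero $x$ by Theorem 3.1.

By Lemma 2.9(1), every element of $G(x)$ equals $-V_q(x)$ for a single $q\in U$. Thus $U$ meets $R(H)$. Since $U$ can be chosen arbitrarily small, $\overline{R(H)}=B(H)$.

Property (b) of Theorem 3.2 holds on symmetric spaces, by subtraction in an apartment. It holds on visibility manifolds, where (a) is immediate, and it passes to products. So (c) holds, and the formula for $\delta_H$ follows.

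Finally, let $v\in H(x)$ and $t>0$. By (c), some $q\in B(H)$ satisfies $d_\infty(t\xi,q)\le|v-tV_\xi(x)|$. Squaring gives

$$[q,\xi]\ge\langle v,V_\xi(x)\rangle-\frac{|v|^2}{2t}.$$

Letting $t\to\infty$ shows that $\sup_{B(H)}[\cdot,\xi]\ge H^\infty(\xi)$. The reverse inequality follows from (3.2). We may replace $B(H)$ by $R(H)$, since $[\cdot,\xi]$ is 1-Lipschitz. □

The range of a sum is thus determined, up to its boundary, by the ranges of the summands. In flat space the set below is the closure of $R(H)+\sum_iR(G_i)$, as in [3].

**Corollary 3.4.** *Let $\Sigma$ be standard. The closure of $R(H+\sum_iG_i)$ is*

$$\Big\{p\in\mathcal K:\ [p,\xi]\le\sup_{q\in R(H)}[q,\xi]+\sum_i\sup_{q\in R(G_i)}[q,\xi]\ \text{ for all }\xi\in\partial\Sigma\Big\},$$

*and the interior of this set lies in $R(H+\sum_iG_i)$.*

*Proof.* Apply Theorem 3.1 to $H+\sum_iG_i-V_p$, and Theorem 3.3 to $H$ and each $G_i$. This identifies the displayed set with $B(H+\sum_iG_i)$. Now apply Theorems 3.2 and 3.3 to the sum. □

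The closure of the range need not be convex in $\mathcal K$ (Example 4.1). On symmetric spaces, convexity holds chamber by chamber, because each chamber carries a Euclidean monotone operator. Let $N_\sigma(\lambda)$ denote the normal cone of $\sigma\subset\mathbb R^r$ at $\lambda$.

**Theorem 3.5.** *Let $\Sigma$ be symmetric, and let $\sigma$ be a chamber such that $\sigma^\circ$ meets $B(H)$. Then*

$$H_\sigma(a)=\{\lambda\in\sigma:\ V_\lambda(x)\in H(x)\text{ and }a-\Pi(x)\in N_\sigma(\lambda)\text{ for some }x\}$$

*defines a maximal monotone operator on $\mathbb R^r$ with range $R(H)\cap\sigma$. This set is nearly convex, and its closure is $B(H)\cap\sigma$.*

*Proof.* The assertion about the range is clear, since $0\in N_\sigma(\lambda)$. For $\lambda\in\sigma$, put

$$D_\lambda(x,y)=\langle V_\lambda(x),\log_xy\rangle-\langle\lambda,\Pi(y)-\Pi(x)\rangle.$$

This is nonnegative by convexity of $b_\lambda$. If $V_\lambda(x)+e\in H(x)$ and $V_\mu(y)\in H(y)$ with $\lambda,\mu\in\sigma$, monotonicity of $H$ gives

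$$D_\lambda(x,y)+D_\mu(y,x)\le\langle\lambda-\mu,\Pi(x)-\Pi(y)\rangle+|e|\,d(x,y). \tag{3.4}$$

The case $e=0$, together with monotonicity of $N_\sigma$, shows that $H_\sigma$ is monotone.

Next, fix $z\in\mathbb R^r$ and consider the convex function

$$g(x)=\max_{\lambda\in\sigma}\big(b_\lambda(x)+\langle\lambda,z\rangle-\tfrac12|\lambda|^2\big).$$

The maximizer $\lambda(x)$ is the Euclidean projection of $z-\Pi(x)$ onto $\sigma$. So $G(x)=-V_{\lambda(x)}(x)$ is a continuous selection of $\partial g$. By Lemma 2.5(1), $G^\infty(\xi)\ge-[\lambda,\xi]$ for all $\lambda\in\sigma$.

Take $\lambda_0\in\sigma^\circ\cap B(H)$. By Proposition 2.7(2), $[\cdot,\xi]$ is a nonzero linear function on $\sigma$. Therefore

$$G^\infty(\xi)>-[\lambda_0,\xi]\ge-H^\infty(\xi).$$

By Theorem 3.1 there is $x$ with $V_{\lambda(x)}(x)\in H(x)$. The projection property gives $z-\lambda(x)-\Pi(x)\in N_\sigma(\lambda(x))$, so $\lambda(x)\in H_\sigma(z-\lambda(x))$. Thus $I+H_\sigma$ is surjective, and Theorem 2.10 gives maximality and near convexity.

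By (3.2), $B(H)\cap\sigma$ is closed and convex. It meets $\sigma^\circ$, so it is the closure of $B(H)\cap\sigma^\circ$. The proof of Lemma 2.9 shows that $\sigma^\circ$ is open in $\mathcal K$. Theorem 3.3 now implies that $R(H)\cap\sigma$ is dense in $B(H)\cap\sigma$. □

We now return to the second question of the introduction. In flat space, the use of Mignot's theorem to obtain linear convergence for almost every right-hand side goes back to Rockafellar [18].

**Theorem 3.6.** *Let $\Sigma$ be symmetric and let $\sigma$ be any chamber. For Lebesgue almost every $\lambda\in R(H)\cap\sigma$, the inclusion $V_\lambda(x)\in H(x)$ has a unique solution $x^*$, and the forward-backward mappings*

$$T_\nu x=J_\nu^H(\exp_x\nu V_\lambda(x))$$

*have the following property. For all $0<\hat\nu\le\tilde\nu<\infty$ and $\ell>0$, there is $\rho\in(0,1)$ such that*

$$d(T_\nu x,x^*)\le(1-\rho)\,d(x,x^*)\qquad\text{whenever }d(x,x^*)\le\ell,\ \nu\in[\hat\nu,\tilde\nu]. \tag{3.5}$$

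*Proof.* Let $\Omega$ be the interior of $B(H)\cap\sigma$ in $\mathbb R^r$. The boundary of a convex set is null, so it suffices to treat almost every $\lambda\in\Omega$. If $\Omega\ne\emptyset$, Theorem 3.5 applies and $\Omega\subset R(H)$.

Fix $\lambda\in\Omega$ at which (2.7) holds for $H_\sigma$. Decrease $\varepsilon$ so that the closed $\varepsilon$-ball about $\lambda$ lies in $\Omega$. Let $x^*$ be a solution for $\lambda$. Then $\Pi(x^*)=a^*$. Write $D(y)=D_\lambda(x^*,y)$, and let $Q$ be the Hessian of $b_\lambda$ at $x^*$.

*Step 1: growth and uniqueness.* Define

$$\Psi(y)=D(y)+\max_{|w|\le\varepsilon}\big(\langle w,a^*-\Pi(y)\rangle-\tfrac12|w|^2\big).$$

Along a geodesic from $x^*$, this is a maximum of functions each of which differs from $b_{\lambda+w}$ by an affine function. So $\Psi$ is convex along such geodesics. For small $X\in T_{x^*}\Sigma$,

$$\Psi(\exp_{x^*}X)=\tfrac12\langle QX,X\rangle+\tfrac12|d\Pi(X)|^2+O(|X|^3).$$

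The quadratic part is positive definite by Proposition 2.7. Hence there are $c,r_0>0$ such that, for all $y\in\Sigma$,

$$D(y)+\tfrac12|\Pi(y)-a^*|^2\ge\Psi(y)\ge c\min\{d(y,x^*)^2,\ r_0\,d(y,x^*)\}. \tag{3.6}$$

Any solution $y$ for $\lambda$ has $\Pi(y)=a^*$ by (2.7), and $D(y)=0$ by (3.4). Thus $y=x^*$.

*Step 2: an error bound.* We claim that, for $x$ near $x^*$,

$$V_\lambda(x)+e\in H(x)\quad\Longrightarrow\quad d(x,x^*)\le C|e|. \tag{3.7}$$

Put $t=d(x,x^*)$, $s=|\Pi(x)-a^*|\le t$ and

$$\mu=\lambda+\frac{\Pi(x)-a^*}{2L}.$$

For small $t$ we have $|\mu-\lambda|\le\varepsilon$, so there is $y$ with $V_\mu(y)\in H(y)$. By (2.7), $|\Pi(y)-a^*|\le s/2$. Inequality (3.4) for $x^*$ and $y$ gives $D(y)\le s^2/(4L)$. For small $t$, it follows from (3.6) that $d(y,x^*)\le C_1s$.

Now (3.4) for $x$ and $y$ gives

$$\frac{s^2}{4L}\le\langle\mu-\lambda,\Pi(x)-\Pi(y)\rangle\le(1+C_1)|e|\,t.$$

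The same inequality for $x$ and $x^*$ gives $D(x)\le|e|t$. Inserting both bounds into (3.6) proves (3.7).

*Step 3: contraction.* Put $\Phi_\nu(x)=\exp_x\nu V_\lambda(x)$. This mapping is nonexpansive, so $T_\nu$ is nonexpansive, and $T_\nu$ fixes $x^*$. For $u=T_\nu x$, the vector

$$e=\nu^{-1}(\log_u\Phi_\nu x-\log_u\Phi_\nu u)$$

satisfies $V_\lambda(u)+e\in H(u)$ and $|e|\le d(x,u)/\nu$. Thus, for $x$ near $x^*$ and $\nu\in[\hat\nu,\tilde\nu]$,

$$d(T_\nu x,x^*)\le(C/\hat\nu)\,d(x,T_\nu x). \tag{3.8}$$

Suppose that (3.5) holds for no choice of $\ell$ and $\rho$. Then there are $x_k\to x^*$ and $\nu_k\to\nu>0$, with $\nu_k\in[\hat\nu,\tilde\nu]$, such that $t_k=d(x_k,x^*)>0$ and $u_k=T_{\nu_k}x_k$ satisfy $d(u_k,x^*)/t_k\to1$. Passing to a subsequence,

$$t_k^{-1}\log_{x^*}x_k\to X,\qquad t_k^{-1}\log_{x^*}u_k\to Y,\qquad|X|=|Y|=1.$$

By (2.3),

$$d(u_k,x^*)^2\le\langle\log_{x^*}\Phi_{\nu_k}x_k-\nu_kV_\lambda(x^*),\ \log_{x^*}u_k\rangle. \tag{3.9}$$

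In a parallel frame, Proposition 2.7(3) shows that the differential of $\Phi_\nu$ at $x^*$ is $e^{-\nu Q}$. The differential of $\exp_{x^*}$ at $\nu V_\lambda(x^*)$ is $\sinh(\nu Q)/(\nu Q)$, understood as the identity on $\ker Q$. So the differential of $\log_{x^*}\circ\,\Phi_\nu$ at $x^*$ is

$$\Gamma=\frac{\nu Q}{\sinh(\nu Q)}\,e^{-\nu Q},$$

a symmetric operator with spectrum in $(0,1]$.

Divide (3.9) by $t_k^2$ and use smoothness in $(\nu,x)$. We obtain $1\le\langle\Gamma X,Y\rangle$, which forces $Y=\Gamma X=X$. Then $d(x_k,u_k)/t_k\to0$, contradicting (3.8).

Hence (3.5) holds for some $\ell_0$ and $\rho_0$. If $\ell_0<d(x,x^*)\le\ell$, compare $x$ with the point at distance $\ell_0$ from $x^*$ on the segment to $x$. Nonexpansiveness gives $d(T_\nu x,x^*)\le d(x,x^*)-\rho_0\ell_0$. So (3.5) holds with $\rho=\rho_0\min\{1,\ell_0/\ell\}$. □

If $H$ has bounded domain, as in [16], then $R(H)=\mathcal K$, because the sequence $(x_k)$ in Theorem 3.1 for $H-V_p$ is bounded. Theorem 3.6 then covers almost every point of every chamber.

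The algorithm of [16] is the special case of the following scheme in which $S_0$ is the product of the equilibrium resolvents and $i_n$ selects the farthest candidate.

**Corollary 3.7.** *Let $\Sigma$ be symmetric, and let $\lambda$ satisfy the conclusion of Theorem 3.6. Let $\mathcal E$ be a closed convex set containing the domain of $H$. Let $S_0,\dots,S_m:\mathcal E\to\mathcal E$ be nonexpansive mappings with a common fixed point in $(H-V_\lambda)^{-1}(0)$. For $\eta_0\in\mathcal E$ and arbitrary indices $i_n\in\{1,\dots,m\}$, define*

$$w_n=\exp_{\eta_n}\big(\vartheta_n\log_{\eta_n}S_{i_n}T_{\nu_n}\eta_n\big),\qquad\eta_{n+1}=\exp_{\eta_n}\big(\Upsilon_n\log_{\eta_n}S_0w_n\big),$$

*where $0<a\le\vartheta_n,\Upsilon_n\le1$ and $0<\hat\nu\le\nu_n\le\tilde\nu<\infty$. Then $(\eta_n)$ converges linearly to the common solution.*

*Proof.* The common solution is $x^*$. Take $\ell>d(\eta_0,x^*)$ in (3.5). Convexity of the distance gives, by induction, $d(\eta_{n+1},x^*)\le(1-\rho a^2)\,d(\eta_n,x^*)$. □

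On any Hadamard manifold, and with (1.3) assumed for only one step size, the forward-backward iteration also detects both sides of the formula in Theorem 3.1. Compare [5, 7, 10] for general nonexpansive mappings and gradient flows.

**Corollary 3.8.** *Let $G$ be single-valued on $\Sigma$, and suppose that $\Phi(x)=\exp_x(-\nu G(x))$ is nonexpansive for one $\nu>0$. Put $\delta=\delta_{G+H}(0)$ and $x_n=(J_\nu^H\Phi)^no$. Then $d(o,x_n)/n\to\nu\delta$. If $\delta>0$, then $G^\infty+H^\infty$ has a unique minimizer $\xi$, and $d(x_n,\gamma_\xi(n\nu\delta))/n\to0$.*

*Proof.* Put $T=J_\nu^H\Phi$. For $v\in H(x)$, (2.3) gives $d(x,Tx)\le\nu|G(x)+v|$. Since $T$ is nonexpansive, $\limsup d(o,x_n)/n\le\nu\delta$.

Suppose that $\delta>0$, and let $\xi$ be any minimizer. Convexity of $b_\xi$ gives $b_\xi(J_\nu^Hy)\le b_\xi(y)+\nu H^\infty(\xi)$. By Lemma 2.5(2) and Theorem 3.1, $b_\xi(x_n)\le-n\nu\delta$. Both limits now follow from (2.4). The second one determines $\xi$. □

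## 4. Examples

The first example shows that convexity cannot be expected across chambers.

**Example 4.1.** Let $\Sigma=\mathbb H^n$ with $n\ge2$. The chambers are the rays $\mathbb R_+\xi$, and $[\xi,\zeta]=-1$ for distinct $\xi,\zeta\in\partial\Sigma$. By (3.2), a point $c\xi$ with $c\ge0$ lies in $B(H)$ exactly when

$$\sup_{\zeta\ne\xi}\big(-H^\infty(\zeta)\big)\le c\le H^\infty(\xi).$$

If both inequalities are strict, then $c\xi\in R(H)$. For $H=\operatorname{grad}b_\zeta$, the range is $\partial\Sigma\setminus\{\zeta\}$. Its points are at mutual distance $2$.

The next example shows that Theorem 3.3 needs a hypothesis on the manifold, even for gradients of smooth convex functions.

**Example 4.2.** Give $\mathbb R^2$ the metric $dt^2+w(t)^2ds^2$, where $w=\sqrt{1+e^{-2t}}$. It is complete and has curvature $-w''/w<0$. Consider

$$W_\pm=\sqrt{1-w^{-2}}\,\partial_t\pm w^{-2}\partial_s.$$

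These are gradient fields of unit length, so their integral curves are geodesics. Two integral curves of the same field differ by a time shift and a translation in $s$. Since $w$ decreases along them, they are asymptotic. Thus $W_\pm=V_{\xi_\pm}$ for some $\xi_\pm\in\partial\Sigma$.

Take $H=-W_-=\operatorname{grad}b_{\xi_-}$. As $t\to+\infty$, we have $|H-W_+|=2\sqrt{1-w^{-2}}\to0$. Hence $\delta_H(\xi_+)=0$.

On the other hand, every $q\in R(H)$ is represented by an integral curve of $H$. Along it, $t\to-\infty$ and $\langle H,W_+\rangle=2w^{-2}-1\to-1$. So $d_\infty(q,\xi_+)=2$ for every $q\in R(H)$. For $p=\xi_+$, the two sides of (1.5) are therefore $0$ and $2$.

We do not know whether property (a) of Theorem 3.2 alone implies $\overline{R(H)}=B(H)$.

The last example applies the results to a field that is in general not a gradient.

**Example 4.3.** Let $\Sigma$ be the symmetric space of real positive definite $n\times n$ matrices, with metric $\operatorname{tr}(X^{-1}UX^{-1}W)$. For any matrix $N$ and positive semidefinite matrices $P$ and $C$, consider the Riccati field

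$$H(X)=NX+XN^{\mathsf T}+XPX-C.$$

It is the sum of a Killing field and the gradient of the convex function $\operatorname{tr}(PX)+\operatorname{tr}(CX^{-1})$. So it is continuous and monotone, and hence m-monotone.

Write $X=LL^{\mathsf T}$, where $L$ is upper triangular with positive diagonal. On the corresponding chamber $\lambda_1\ge\dots\ge\lambda_n$, we have $V_\lambda(X)=L\operatorname{diag}(\lambda)L^{\mathsf T}$. By Theorem 3.5, the vectors $\lambda_1>\dots>\lambda_n$ for which

$$NX+XN^{\mathsf T}+XPX-C=L\operatorname{diag}(\lambda)L^{\mathsf T}$$

has a solution form a nearly convex set, possibly empty. By Theorem 3.6, the solution is unique for almost every such $\lambda$.
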